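# Entrywise Imputation of Network Data under Endogenous Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Network surveys often reach respondents through referrals or self-selection, so the sample depends on the links being measured. Sun and Zhang (2026) impute missing link probabilities from $n$ randomly chosen respondents among $N$ individuals. Up to logarithms, their entrywise error is $n^{-2/(4+d)}$, where $d$ is the dimension of the individual characteristics. We replace random sampling by an overlap condition and improve the rate. If each respondent is chosen using latent characteristics and earlier interviews, all missing probabilities can be imputed with error $n^{-1/2}+n^{-2/d}+(nN)^{-1/(2+d)}$. If selection may also depend on unobserved links, uniform consistency is impossible. Outside an arbitrarily small fraction of individuals, however, the error is $n^{-1/2}+n^{-2/d}+N^{-2/(4+d)}$. We prove matching lower bounds for both rates. We also treat higher smoothness, samples that miss part of the population, and a strategic model with transitivity.

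## 1 Introduction

Empirical work on networks usually relies on interviews with part of a population. Sun and Zhang (2026) show that the resulting gaps can be filled without a parametric model. Their main theorem (Theorem 2) concerns a twice differentiable graphon. It bounds the largest error over all missing link probabilities by a multiple of $h^2+\log N/\sqrt{nh^d}$, where $h$ is a bandwidth. The best choice of $h$ gives $((\log N)^2/n)^{2/(4+d)}$.

That theorem needs the sample to be independent of the links, at least conditionally on individual characteristics. This fails when respondents recruit their friends, or when willingness to respond depends on whom one knows. We determine how accurately links can be imputed in these cases. For twice differentiable graphons, omitting logarithms and assuming overlap, the results are as follows.

| Result | Selection may depend on | Missing pairs covered | Error |
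|---|---|---|---|
| Sun and Zhang | no links | all | $n^{-2/(4+d)}$ |
| Theorem 3(a) | links already reported | all | $n^{-1/2}+n^{-2/d}+(nN)^{-1/(2+d)}$ |
| Theorem 3(b) | all links | those avoiding $k$ individuals | $n^{-2/(4+d)}+(k+1)^{-1/2}$ |
| Theorem 3(c) | all links | those avoiding $\varepsilon N$ individuals | $n^{-1/2}+n^{-2/d}+N^{-2/(4+d)}$ |

First, link tracing costs nothing in rate. The second row includes random sampling, and it improves on the first row by a power of $n$ in every dimension. With $d=4$ and $n\asymp N$, the error falls from $n^{-1/4}$ to $n^{-1/3}$.

Second, selection on unobserved links need not be modeled. It can distort the imputations of a few individuals, but for everyone else the Sun–Zhang rate survives. When $n=o(N)$, a faster rate is attainable.

Third, these rates are sharp up to logarithms. For $n\le N/20$ we match the second and fourth rows with lower bounds, and we match the third when also $n\asymp N$. Thus, at a constant sampling rate, selection on unobserved links changes the exponent, even if a small constant fraction of individuals is disregarded.

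The technical obstacle is that splitting the sample no longer produces independent folds. We use a convex program that balances averages over blocks of dyads. Its error is controlled deterministically once each block average is controlled, so its weights may depend on the data in any way. The lower bound rests on a selection rule that makes interviews from one network look like a random sample from another.

**Related literature.** Our similarity measure uses common neighbors, following Zhang, Levina and Zhu (2017). Related uniform guarantees are due to Feng (2023), Deaner, Hsiang and Zeleneev (2026), and Aalipur and Kilby (2026). The fastest of these is that of Feng's local PCA, which attains the one-way regression rate $n^{-p/(2p+d)}$ at smoothness $p$. Theorem 3(a) is faster for every $p\ge2$; it uses smoothness in both arguments, which Feng's model does not impose. Its two-way exponent is familiar from mean-square estimation (Gao, Lu and Zhou, 2015; Sadhukhan, Paul and Dwivedi, 2024). Li et al. (2023) study egocentric samples under a low-rank model.

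Likelihood methods for link tracing are developed by Thompson and Frank (2000), Handcock and Gile (2010), and Sapargali, Buttazzo and Kauermann (2026). Tabouy, Barbillon and Chiquet (2020) fit block models under specified nonignorable designs. We know of no earlier entrywise rate for nonparametric graphons when the sample depends on the links.

Several ingredients are borrowed. Our objective extends the penalized synthetic control of Abadie and L'Hour (2021). Good weights exist by the norming-set argument of Jetter, Stöckler and Ward (1999) and Wendland (2001). Ma et al. (2024) use selection that disguises one law as another for independent observations. Acharya et al. (2022) combine spectral bounds and couplings for graphs with corrupted nodes. Our lower bound has to handle a further constraint: no link may be altered, and every link belongs to two rows.

Section 2 describes the model and the procedure, Section 3 states the results, and Section 4 concludes. The appendices contain all proofs.

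## 2 Method

### 2.1 Network Formation Model

Individual $i\in[N]=\{1,\dots,N\}$ has type $\zeta_i=(X_i,\xi_i)\in\mathbb R^d$, where $X_i$ is observed and $\xi_i$ is not. Types are i.i.d. with law $\mu$ and support $\mathcal Z$. We write $\zeta=(\zeta_1,\dots,\zeta_N)$, and $z=(x,\xi)$ for a generic type.

The adjacency matrix $A\in\{0,1\}^{N\times N}$ is symmetric with zero diagonal. For an unknown symmetric $f:\mathcal Z^2\to[0,1]$, put
$$P_{ij}=f(\zeta_i,\zeta_j),\qquad E=A-P,\qquad \pi_{ij}=\mathbb P(A_{ij}=1\mid \zeta,\text{ all other links}).$$
The first definition includes the diagonal. The targets are the $P_{ij}$ with $i\ne j$.

**Example 1 (Dyadic formation).** In the model of Sun and Zhang, links are independent given $\zeta$, and $\pi_{ij}=P_{ij}$.

**Example 2 (Transitivity).** Let $u$ be symmetric, and let
$$\mathbb P(A\mid\zeta)\propto\exp\Big\{\sum_{i<j}u(\zeta_i,\zeta_j)A_{ij}+\frac{\vartheta}{N}\sum_{i<j<\ell}A_{ij}A_{j\ell}A_{i\ell}\Big\},\qquad|\vartheta|<2.$$
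Such laws arise when agents value common friends and revise links subject to logistic shocks (Mele, 2017). With $F$ the logistic distribution function, $f$ is the solution of
$$f(z,z')=F\Big(u(z,z')+\vartheta\int f(z,y)f(z',y)\,d\mu(y)\Big).\tag{2.1}$$

### 2.2 Data

A *design* produces distinct respondents $s_1,\dots,s_n$ from $\zeta$, $A$ and independent randomization $U$. Write $S_t=\{s_1,\dots,s_t\}$ and $S=S_n$. The researcher sees every $X_i$, the list of respondents, and their rows of $A$. She does not know the design.

A design is *sequential* if each $s_t$ is a function of $\zeta$, $U$ and the rows of $s_1,\dots,s_{t-1}$. Random sampling, selection on latent types and snowball sampling are sequential.

**Example 3 (Referral chain).** The first respondent is uniform. Each respondent refers a uniformly chosen friend who has not been interviewed. If there is none, the chain restarts uniformly among those not interviewed. This design is sequential.

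**Example 4 (Self-selection).** Each individual has a weight in $[\gamma,1]$ that is an arbitrary function of $(\zeta,A)$. Respondents are drawn without replacement in proportion to these weights. This design is generally not sequential.

### 2.3 Imputation

Fix an integer $p\ge2$, and set
$$\delta=\sqrt{\log N/n},\qquad \Lambda=\log(eN/n),\qquad m=\lfloor n/2\rfloor,\qquad m'=\lfloor 3n/4\rfloor .$$

#### 2.3.1 Calculate similarity

Given a set of *anchors* $R\subset S$, represent each individual by her covariates and her counts of common neighbors in $R$:
$$\hat\Phi_\ell=\Big(X_\ell,\ \frac{A_{\cdot R}A_{R\ell}}{|R|\sqrt N}\Big),\qquad \hat\Psi_{s\ell}=(\hat\Phi_s,\hat\Phi_\ell).$$
Vectors and tensors carry the Euclidean norm. Let $\hat B(i,\rho)=\{\ell:\|\hat\Phi_\ell-\hat\Phi_i\|\le\rho\}$. There are at most $N^2$ distinct such balls.

#### 2.3.2 Balance blocks of dyads

Given a set $\mathcal D$ of observed ordered pairs, a *block* is a nonempty set $b=\mathcal D\cap(\hat B\times\hat B')$, where $\hat B,\hat B'$ are balls. Each block receives a penalty $\sigma_b$. Let $\operatorname{av}_b$ denote the average over $(s,\ell)\in b$. For weights $a=(a_b)$ and an array $Y$, write $\langle a,Y_{s\ell}\rangle=\sum_ba_b\operatorname{av}_bY_{s\ell}$.

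For the pair $(i,j)$, minimize
$$Q_{ij}(a)=\sum_{q=1}^{p-1}\big\|\langle a,(\hat\Psi_{s\ell}-\hat\Psi_{ij})^{\otimes q}\rangle\big\|+\sum_b|a_b|\Big(\operatorname{av}_b\|\hat\Psi_{s\ell}-\hat\Psi_{ij}\|^p+\sigma_b+\delta\Big)$$
subject to $\sum_ba_b=1$. Do the same for $(j,i)$, and keep the solution $\hat a$ with the smaller value. The imputation $\hat A_{ij}$ is $\langle\hat a,A_{s\ell}\rangle$, truncated to $[0,1]$.

We use three versions. In the last two, every block is a product $I\times J$.

| Version | $R$ | $\mathcal D$ | $\sigma_b$ |
|---|---|---|---|
| sequential | $S_m$ | $\{(s_t,\ell):t>m,\ \ell\notin S_t\}$ | $\sqrt{\log N/\lvert b\rvert}$ |
| pooled | $S$ | $S\times[N]$ | $\sqrt{\log N/\min(\lvert I\rvert,\lvert J\rvert)}$ |
| local | $S_m$ | $(S_{m'}\setminus S_m)\times([N]\setminus S_{m'})$ | $g^p(1+ng^d/\lvert I\rvert+Ng^d/\lvert J\rvert)$ |

The first two versions admit every block and require neither a bandwidth nor knowledge of $d$. The local version has a bandwidth $g$. For $(i,j)$ it admits only blocks inside $\hat B(i,g)\times\hat B(j,g)$, and it returns zero if neither orientation has one. Each version is a second-order cone program of size polynomial in $N$.

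## 3 Theory for Imputation

Write $B(z,h)$ for a closed ball in $\mathbb R^d$, and $\|Y\|_{L^q}=(\mathbb E|Y|^q)^{1/q}$.

**Assumption 1 (Regularity conditions).**

1. **(Asymptotics)** $n\le N$ tend to infinity and $\log N/n\to0$.
2. **(Compact support)** $\mathcal Z$ is compact, and $\underline ch^d\le\mu(B(z,h))\le\bar ch^d$ for $z\in\mathcal Z$ and $0<h\le1$, where $\underline c>0$.
3. **(Smoothness)** $f$ has a $C^p$ extension to a convex neighborhood of $\mathcal Z^2$, with derivatives of order at most $p$ bounded by $L$.
4. **(Weak dependence)** $\max_{i<j}\|\pi_{ij}-P_{ij}\|_{L^{\log N}}\le L\delta$.

For $p=2$, the first three conditions are those of Sun and Zhang. They state smoothness in one argument, but their proof bounds the full Hessian, as we do. The fourth condition weakens their conditional independence of links.

Below, $c$ and $C$ are positive constants that depend only on $d$, $p$, the diameter of $\mathcal Z$ and the constants in the stated conditions. All statements are for large $N$. "With high probability" means with probability at least $1-CN^{-2}$.

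### 3.1 Asymptotic analysis of similarity

The noiseless representation and the individual errors are
$$\Phi(z)=\Big(x,\ \frac1{|R|\sqrt N}\sum_{v\in R}P_{\cdot v}f(z,\zeta_v)\Big),\qquad e_\ell=\|\hat\Phi_\ell-\Phi(\zeta_\ell)\|\le1 .$$
Call $R$ *$\lambda$-informative* if, for all $z,z'\in\mathcal Z$,
$$\|x-x'\|+\Big(\frac1{|R|}\sum_{v\in R}\big(f(z,\zeta_v)-f(z',\zeta_v)\big)^2\Big)^{1/2}\ge\lambda\|z-z'\|.$$

**Lemma 1.** *Let Assumption 1 hold and fix $\lambda>0$. There are constants $C_1,\lambda_1>0$ such that, for any design and $R\in\{S_m,S\}$, the following hold with high probability.*

*(a) $\sum_\ell e_\ell^2\,\mathbf 1\{e_\ell>C_1\delta\}\le C_1\Lambda$.*

*(b) If the design is sequential, then $e_\ell\le C_1\delta$ for all $\ell\notin R$.*

*(c) If $R$ is $\lambda$-informative, then $\|\Phi(z)-\Phi(z')\|\ge\lambda_1\|z-z'\|$ on $\mathcal Z$, and the Jacobian of $\Phi$ has smallest singular value at least $\lambda_1$ on $\mathcal Z$.*

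Part (a) limits the damage that any selection rule can do. For $t\ge C_1\delta$, at most $C_1\Lambda/t^2$ individuals are displaced by more than $t$.

### 3.2 Asymptotic analysis of imputation

The first theorem makes no overlap assumption. It describes the error through the sample actually obtained. For $T\subset[N]$ and a constant $K$, measure how well $T$ covers the neighborhood of $i$ by
$$\nu_T(i,h)=\min_{y\in\mathcal Z\cap B(\zeta_i,Kh)}\#\{\ell\in T:\zeta_\ell\in B(y,h)\}.$$

**Theorem 2 (Pair-specific errors).** *Let Assumption 1 hold and fix $\lambda>0$. There are constants $K,C$ such that, with high probability, the following hold for all $h\ge\delta^{1/p}$ whenever the anchor set is $\lambda$-informative.*

*(a) For a sequential design, the sequential version satisfies $|\hat A_{ij}-P_{ij}|\le Ch^p$ for all distinct $i,j\notin S_m$ such that, for some $t\in(m,n]$,*
$$\nu_{S_t\setminus S_m}(i,h)\;\nu_{[N]\setminus S_t}(j,h)\ge h^{-2p}\log N.$$

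*(b) For any design, the pooled version satisfies $|\hat A_{ij}-P_{ij}|\le C(h^p+e_i+e_j)$ for all distinct $i,j$ such that*
$$\min\{\nu_S(i,h),\ \nu_{[N]}(j,h)\}\ge h^{-2p}\log N.$$

Only one endpoint needs respondents of a similar type. Provided the anchors are informative, links from a surveyed group to a group with no respondents can therefore be imputed.

Uniform rates follow from two population conditions.

**Assumption 2 (Informativeness).** For some $\lambda_0>0$ and all $z,z'\in\mathcal Z$,
$$\|x-x'\|+\|f(z,\cdot)-f(z',\cdot)\|_{L^2(\mu)}\ge\lambda_0\|z-z'\|.$$

**Assumption 3 (Overlap).** For some $\gamma\in(0,1]$, all $0\le t<n$ and all $\ell\notin S_t$,
$$\frac{\gamma}{N-t}\le\mathbb P(s_{t+1}=\ell\mid\zeta,s_1,\dots,s_t)\le\frac1{\gamma(N-t)}.$$

The informativeness assumption of Sun and Zhang implies Assumption 2, because their pseudo-distance is at most the $L^2(\mu)$ distance. Assumption 3 does not condition on $A$, so it allows respondents to be determined by the links. Their sampling scheme satisfies it with $\gamma=1$, conditionally on the sample size and after a random relabeling and ordering.

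**Examples 2–4 (Continued).** Example 2 satisfies Assumptions 1(3) and 1(4) if $u\in C^p(\mathbb R^{2d})$. It satisfies Assumption 2 if $u$ does in place of $f$. Example 3 satisfies Assumption 3 if the $\pi_{ij}$ are bounded away from zero, and Example 4 always does. Appendix C verifies these claims.

Let $\mathcal L_k$ be the largest error over missing pairs once $k$ individuals are set aside:
$$\mathcal L_k=\min_{|J|\le k}\ \max_{i\ne j,\ \ i,j\notin S\cup J}|\hat A_{ij}-P_{ij}|.$$
Sun and Zhang bound $\mathcal L_0$. Define
$$r_1=\delta+\Big(\frac{\log N}n\Big)^{\frac pd}+\Big(\frac{\log N}{nN}\Big)^{\frac p{2p+2d}},\qquad r_2=\delta+\Big(\frac{\log N}n\Big)^{\frac pd}+\Big(\frac{\log N}{N}\Big)^{\frac p{2p+d}}.$$

**Theorem 3 (Imputation errors).** *Under Assumptions 1–3, each of the following holds with high probability.*

*(a) For a sequential design, the sequential version satisfies $\mathcal L_0\le Cr_1$.*

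*(b) For any design, the pooled version satisfies, simultaneously for all integers $k\ge0$,*
$$\mathcal L_k\le C\Big(\frac{\log N}n\Big)^{\frac p{2p+d}}+C\sqrt{\frac{\log(eN/n)}{k+1}}.$$

*(c) Suppose links form as in Example 1. For each $\varepsilon\in(0,1)$ there is $C_\varepsilon$ such that, for any design and any nonrandom $g$ with $g^p\ge C_\varepsilon r_2$, the local version satisfies $\mathcal L_{\varepsilon N}\le Cg^p$.*

With $p=2$, part (a) applies under the hypotheses of Sun and Zhang, and every term of $r_1$ is of smaller order than their bound. Our estimator differs from theirs, and we do not give a separate bias–variance decomposition for it.

**Remark.** The procedure does not reveal which individuals are set aside. Their total contribution is small, however. Lemma 1(a) gives $N^{-1}\sum_\ell e_\ell^2\le C\delta^2$. Hence the proof of (b) also bounds the root mean squared error over all pairs by $C(\log N/n)^{p/(2p+d)}$, with nobody set aside.

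### 3.3 Lower bounds

**Theorem 4.** *Suppose $\xi_i$ has at least one coordinate, $n\le N/20$, and Assumption 1(1) holds. There are $c>0$ and a class of models as in Example 1, satisfying Assumptions 1 and 2 with constants depending only on $(d,p)$, such that the following hold for every imputation rule.*

*(a) Under simple random sampling, for some model in the class, with probability at least $1/3$,*
$$\mathcal L_0\ge c\Big(n^{-\frac12}+n^{-\frac pd}+(nN)^{-\frac p{2p+2d}}\Big).$$

*(b) For each integer $0\le k\le cN$, there are a model in the class and a design satisfying Assumption 3 with $\gamma=1$ such that, with probability at least $1/3$,*
$$\mathcal L_k\ge c\Big(n^{-\frac12}+n^{-\frac pd}+(N\log N)^{-\frac p{2p+d}}+\frac1{\sqrt{(k+1)\min(k+1,\log N)}}\Big).$$

In (b), the sample is uniformly distributed and independent of all types. Its dependence on the links is enough to rule out uniform consistency, as the case $k=0$ shows. When $n\asymp N$, it also slows the optimal rate from $N^{-\min\{1/2,\,p/(p+d)\}}$ to $N^{-p/(2p+d)}$, even with $cN$ individuals set aside.

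## 4 Conclusion

Entrywise imputation does not need a random sample. Link-tracing designs support the same optimal rate as random sampling. Selection on unobserved links forces a set of exceptional individuals and can slow the rate for the rest.

The upper and lower bounds differ by powers of $\log N$. For non-sequential designs, we have not determined the optimal rate when both $n=o(N)$ and $k=o(N)$. The programs run in polynomial time but are large, and we have not studied their finite-sample performance.

## Appendix A. Consistency of Imputation

The technical Lemmas C.1–C.4 are proved in Appendix C and do not use this appendix. Write $w_{s\ell}=(\zeta_s,\zeta_\ell)$ and $\Psi(z,z')=(\Phi(z),\Phi(z'))$. Since $\|P_{\cdot v}\|\le\sqrt N$, the derivatives of $\Phi$ of orders $1,\dots,p$ have norm at most $C$ on the convex hull of $\mathcal Z$. Let $L_1$ be a constant such that $\Phi$ is $(L_1-1)$-Lipschitz there.

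**Proof of Lemma 1.** We have $|R|\ge n/3$ and
$$A_{\cdot R}A_{R\ell}-P_{\cdot R}P_{R\ell}=E_{\cdot R}A_{R\ell}+P_{\cdot R}E_{R\ell}.$$
Lemma C.2 gives $\|E_{\cdot R}\|_{\rm op}\le C(\sqrt N+\delta\sqrt{N|R|})$. Also $\|A_{R\ell}\|\le\sqrt{|R|}$. Therefore
$$e_\ell\le C\delta+\frac{\|P_{\cdot R}E_{R\ell}\|}{|R|\sqrt N}.\tag{A.1}$$

(a) Since $\|P_{\cdot R}\|_{\rm F}^2\le N|R|$, Lemma C.2 yields, for every $J\subset[N]$,
$$\sum_{\ell\in J}e_\ell^2\le C|J|\delta^2+\frac{2\|E_{RJ}\|_{\rm op}^2}{|R|}\le C(\Lambda+|J|\delta^2).$$
Take $J=\{\ell:e_\ell>C_1\delta\}$. For large $C_1$, the term $C|J|\delta^2$ is at most half the left side, which proves (a).

(b) Reveal links in interview order: at interview $t$, reveal $\{s_t,\ell\}$ for each $\ell\notin S_t$. If $\ell\notin R$, coordinate $i$ of $P_{\cdot R}E_{R\ell}$ equals
$$\sum_{t\le|R|}P_{is_t}\mathbf 1\{\ell\notin S_t\}E_{s_t\ell}.$$
The coefficients are predictable and lie in $[0,1]$. By Lemma C.1 and a union bound over $(i,\ell)$, all these sums are at most $C(\sqrt{|R|\log N}+|R|\delta)$ in absolute value. Now apply (A.1).

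(c) Fix $z\ne z'$. The first claim is immediate if $\|x-x'\|\ge\lambda\|z-z'\|/2$. Otherwise define
$$\varphi(y)=\frac{f(z,y)-f(z',y)}{\|z-z'\|},\qquad\psi(y)=\frac1{|R|}\sum_{v\in R}f(y,\zeta_v)\varphi(\zeta_v).$$
The first two derivatives of $\psi$ are bounded by $C$. Informativeness gives
$$\psi(z)-\psi(z')=\frac{\|z-z'\|}{|R|}\sum_{v\in R}\varphi(\zeta_v)^2\ge\frac{\lambda^2}4\|z-z'\|.$$

We claim $\sup_{\mathcal Z}|\psi|\ge c$. This is clear if $\|z-z'\|$ exceeds a small constant. If it does not, Taylor's theorem gives $\|\nabla\psi(z)\|\ge\lambda^2/8$. Lemma C.3(a), applied in the direction of the gradient, then gives $y,y'\in\mathcal Z$ with $\psi(y)-\psi(y')\ge\kappa r\lambda^2/8-Cr^2$. A small constant $r$ proves the claim.

Thus $|\psi|\ge c$ on a ball of constant radius centered in $\mathcal Z$. By Lemma C.4(a), that ball contains at least $cN$ types. Hence
$$\|\Phi(z)-\Phi(z')\|^2\ge\|z-z'\|^2\,\frac1N\sum_i\psi(\zeta_i)^2\ge\lambda_1^2\|z-z'\|^2.$$

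For the Jacobian, fix $z$ and a unit vector $\mathbf u$, and take the chord $y-y'=t\mathbf u$ of Lemma C.3(a). Taylor's theorem gives $t\|\nabla\Phi(z)\mathbf u\|\ge\lambda_1t-Cr^2$, with $t\ge\kappa r$. Let $r\to0$. ∎

The next two lemmas are deterministic. Both assume the conclusion of Lemma 1(c), and both use the block condition
$$|\operatorname{av}_bE_{s\ell}|+\operatorname{av}_b(e_s+e_\ell)\le C_2(\sigma_b+\delta).\tag{A.2}$$
Fix $(i,j)$ and put $\bar e=e_i+e_j\le2$.

**Lemma A.1.** *If every admitted block satisfies (A.2), then all weights $a$ summing to one satisfy*
$$|\langle a,A_{s\ell}\rangle-P_{ij}|\le C(Q_{ij}(a)+\bar e).$$

**Proof.** Write $Q=Q_{ij}(a)$. Let $w^*$ minimize $\|\Psi(w)-\hat\Psi_{ij}\|$ over $\mathcal Z^2$. The minimum is at most $\bar e$, and
$$\lambda_1\|w-w^*\|\le2\|\Psi(w)-\hat\Psi_{ij}\|\qquad\text{for all }w\in\mathcal Z^2.$$
Using (A.2) and $e_\ell\le1$, we obtain
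$$\|w_{ij}-w^*\|\le C\bar e,\qquad\sum_b|a_b|\operatorname{av}_b\|w_{s\ell}-w^*\|^p\le CQ.\tag{A.3}$$

Consider the tensors in $Q$. All the differences in them are bounded. By (A.2), replacing $\hat\Psi_{s\ell}$ with $\Psi(w_{s\ell})$ therefore changes them by at most $CQ$. Next move the center from $\hat\Psi_{ij}$ to $\Psi(w^*)$ and expand the tensor powers. Because the weights sum to one, the constant term has norm at most $\bar e^{\,q}$. Every other term is at most $CQ$. So
$$\big\|\langle a,(\Psi(w_{s\ell})-\Psi(w^*))^{\otimes q}\rangle\big\|\le C(Q+\bar e),\qquad1\le q<p.$$

Let $\Gamma$ be a left inverse of $\nabla\Psi(w^*)$ with operator norm at most $1/\lambda_1$, and set $\chi(w)=\Gamma(\Psi(w)-\Psi(w^*))$. Then
$$|\langle a,\chi(w_{s\ell})^\alpha\rangle|\le C(Q+\bar e)$$
for every multi-index $\alpha$ with $1\le|\alpha|<p$.

The map $\chi$ vanishes at $w^*$ and has identity Jacobian there. Hence $\chi(w)^\alpha$ is the sum of $(w-w^*)^\alpha$, monomials in $w-w^*$ of degrees $|\alpha|+1,\dots,p-1$ with bounded coefficients, and a remainder $O(\|w-w^*\|^p)$. Downward induction on $|\alpha|$, with (A.3) for the remainder, gives
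$$|\langle a,(w_{s\ell}-w^*)^\alpha\rangle|\le C(Q+\bar e).$$
Expanding $f$ at $w^*$ now yields $|\langle a,P_{s\ell}\rangle-f(w^*)|\le C(Q+\bar e)$. Finally, $|f(w^*)-P_{ij}|\le C\bar e$ by (A.3), and $|\langle a,E_{s\ell}\rangle|\le CQ$ by (A.2). ∎

To construct good weights, fix $h$ and let
$$G(y)=\{\ell:\zeta_\ell\in B(y,h),\ e_\ell\le h\}.$$
If $G(y)$ is nonempty, let $\hat B_y$ be the ball of radius $2L_1h$ around one of its members. The triangle inequality gives
$$G(y)\subset\hat B_y,\qquad\|\hat\Phi_\ell-\Phi(y)\|\le3L_1h\quad\text{for }\ell\in\hat B_y.\tag{A.4}$$
Let $\Omega=\mathcal Z^2\cap(B(\zeta_i,Kh)\times B(\zeta_j,Kh))$. For $w=(y,y')\in\Omega$, put $b(w)=\mathcal D\cap(\hat B_y\times\hat B_{y'})$.

**Lemma A.2.** *There is a constant $K\ge1$ with the following property. Given $C_2,C_3$, there are $h_0,C$ such that, for $\delta^{1/p}\le h\le h_0$,*
$$\min_aQ_{ij}(a)\le C(h^p+\bar e),$$
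*provided each $b(w)$, $w\in\Omega$, is a well-defined admitted block satisfying (A.2) and $\sigma_{b(w)}\le C_3h^p$.*

**Proof.** Let $C_*$ denote constants that do not depend on $K,C_2,C_3$. By (A.4), on $b(w)$ we have $\|w_{s\ell}-w\|\le C_*(h+e_s+e_\ell)$. For small $h_0$,
$$\operatorname{av}_{b(w)}(e_s+e_\ell)\le C_2(C_3+1)h^p\le h^{p-1}.$$
It follows that
$$\operatorname{av}_{b(w)}\|w_{s\ell}-w\|^q\le C_*h^q\quad(1\le q<p),\qquad\operatorname{av}_{b(w)}\|w_{s\ell}-w_{ij}\|^p\le Ch^p.\tag{A.5}$$

For a polynomial $\psi$ of degree less than $p$, let $[\psi]$ be its largest absolute coefficient in the variable $(w-w_{ij})/(Kh)$. Its derivatives of order $q$ on $\Omega$ are at most $C_*[\psi](Kh)^{-q}$. Its exact Taylor expansion at $w\in\Omega$ and (A.5) give
$$|\operatorname{av}_{b(w)}\psi(w_{s\ell})-\psi(w)|\le C_*[\psi]/K.$$
By Lemma C.3(b), $\sup_\Omega|\psi|\ge\kappa[\psi]$ once $h_0\le1/K$. Taking $K\ge2C_*/\kappa$, we get
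$$|\psi(w_{ij})|\le[\psi]\le\frac2\kappa\max_{w\in\Omega}|\operatorname{av}_{b(w)}\psi(w_{s\ell})|.$$
There are finitely many blocks. By the Hahn–Banach theorem, there are weights on the blocks $b(w)$ with $\sum_b|a_b|\le2/\kappa$ and $\langle a,\psi(w_{s\ell})\rangle=\psi(w_{ij})$ for every such $\psi$. In particular they sum to one.

In the tensors of $Q_{ij}(a)$, replace $\hat\Psi_{s\ell}$ by $\Psi(w_{s\ell})$, at a cost of $Ch^p$. Then expand at $w_{ij}$. By polynomial reproduction and (A.5), the $q$th tensor equals $(\Psi(w_{ij})-\hat\Psi_{ij})^{\otimes q}+O(h^p)$. Its norm is at most $C(h^p+\bar e)$. The penalty obeys the same bound, since $\|\hat\Psi_{s\ell}-\hat\Psi_{ij}\|\le Ch+\bar e$ on every $b(w)$. ∎

**Proof of Theorem 2.** Errors are at most one, so we may assume $h\le h_0$ for a small constant $h_0$. Then $C_1\delta\le C_1h^p\le h$. Lemma A.1 applies to whichever orientation is selected, and truncation cannot increase the error. It therefore suffices to prove (A.2) for all blocks, and to show that every $b(w)$ is defined with $\sigma_{b(w)}\le2h^p$.

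(a) Each ball is specified by its center and a farthest member. The resulting $N^4$ pairs of balls are determined after interview $m$. For each pair, whether a later revealed dyad belongs to its block is predictable. Apply Lemma C.1 to these indicators, with $x=\sqrt{5v\log N}$, and take a union bound over the pairs of balls and $v\in\{1,\dots,N^2\}$. With high probability, every block satisfies $|\operatorname{av}_bE_{s\ell}|\le C(\sigma_b+\delta)$.

No block contains an anchor, so Lemma 1(b) completes (A.2). It also shows that $e_\ell\le h$ outside $S_m$. Since $\mathcal D\supset(S_t\setminus S_m)\times([N]\setminus S_t)$, (A.4) gives $|b(w)|\ge h^{-2p}\log N$. Hence $\sigma_{b(w)}\le h^p$.

(b) For $b=I\times J$, Lemma C.2 gives
$$|\operatorname{av}_bE_{s\ell}|\le\|E_{IJ}\|_{\rm op}/\sqrt{|I||J|}\le C(\sigma_b+\delta).$$
By Lemma 1(a) and Cauchy–Schwarz, the average of $e_s$ over $I$ is at most $C_1\delta+\sqrt{C_1\Lambda/|I|}$, and likewise for $J$. Since $\Lambda\le\log N$, (A.2) follows.

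By Lemma 1(a) again, at most $C_1\Lambda h^{-2}\le\frac12h^{-2p}\log N$ individuals have $e_\ell>h$. Both factors of $b(w)$ therefore have at least $\frac12h^{-2p}\log N$ members. Hence $\sigma_{b(w)}\le2h^p$. ∎

**Proof of Theorem 3.** By Lemma C.4(c), the anchors are $\lambda$-informative with high probability, for a constant $\lambda$.

(a) Let $h^p$ be a large constant multiple of $r_1$. Then $h^p\ge\delta$, and Lemma C.4(b) applies. With $t=m'$, the product in Theorem 2(a) is at least $cnNh^{2d}\ge h^{-2p}\log N$ for every pair.

(b) Let $h$ be a large constant multiple of $(\log N/n)^{1/(2p+d)}$. By Lemma C.4(b), the minimum in Theorem 2(b) is at least $cnh^d\ge h^{-2p}\log N$ for every pair. Set aside the $k$ individuals with the largest $e_\ell$. By Lemma 1(a), the others satisfy $e_\ell\le C_1\delta+\sqrt{C_1\Lambda/(k+1)}$.

(c) We may assume that $g$ is below a small constant. The constants $c,C$ below do not depend on $C_\varepsilon$, which we take large.

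*Step 1: displaced individuals.* Call $i$ *well placed* if $e_i\le g^p$. By Lemma 1(a), the others number at most $C_1\Lambda g^{-2p}\le C_1n/C_\varepsilon^2$. Set them aside. The same lemma gives
$$\sum_\ell(e_\ell-g^p)_+\le C_1\Lambda g^{-p}.$$
Say that $i$ and $\ell$ are *close* if $\|\hat\Phi_i-\hat\Phi_\ell\|\le2g$ or $\|\zeta_i-\zeta_\ell\|\le g$. For fixed $\ell$, the well-placed $i$ satisfying the first inequality have types within $6g/\lambda_1$ of each other. By Lemma C.4(a), each $\ell$ is thus close to at most $CNg^d$ well-placed individuals.

Let $W_i$ be the sum of $(e_\ell-g^p)_+$ over all $\ell$ close to $i$. The sum of $W_i$ over well-placed $i$ is at most $CN\Lambda g^{d-p}$. Set aside those with $W_i>ng^{d+p}$. They number at most $CN/C_\varepsilon^2$.

*Step 2: noisy blocks.* Call a block *noisy* if $|\operatorname{av}_bE_{s\ell}|>\sigma_b$. Every block satisfies
$$|b|\sigma_b^2\ge\theta:=(ng^d)(Ng^{2p+d})\ge(\log N)^2.$$
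Construct the blocks from fixed sets in place of $S_m$ and $S_{m'}$. Given the types and the rows of these fixed anchors, the blocks are fixed. Each is noisy with probability at most $2e^{-2\theta}$, by Hoeffding's inequality, and disjoint blocks are independent.

There are at most $N^n$ choices of the fixed sets. The probability that some choice has $M$ disjoint noisy blocks is therefore at most
$$N^n(2N^4e^{-2\theta})^M\le N^ne^{-M\theta}.$$
Take $M=\lceil2n\log N/\theta\rceil$. With high probability, whatever the design, any family of disjoint noisy blocks has at most $2n\log N/\theta\le2g^{-d}/C_\varepsilon^2$ members.

Call $j$ *exposed* if $\hat B(j,g)$ contains the second factor of a noisy block. Take a maximal set of exposed individuals whose representations are more than $2g$ apart. Their noisy blocks are disjoint, so the set has at most $2g^{-d}/C_\varepsilon^2$ members. Every exposed individual is close to one of them. Hence at most $CN/C_\varepsilon^2$ well-placed individuals are exposed. Set them aside too. In total, at most $\varepsilon N$ individuals have been set aside.

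*Step 3: remaining pairs.* Suppose neither $i$ nor $j$ was set aside. No block admitted for $(i,j)$ or $(j,i)$ is noisy. The bounds on $W_i$ and $W_j$ give $\operatorname{av}_b(e_s+e_\ell)\le2\sigma_b$. So (A.2) holds with $C_2=3$.

Put $h=g/(10L_1K)$, so that $h^p\ge\delta$. At most $W_i/(h-g^p)\le Cg^{p-1}nh^d$ individuals with types in $B(\zeta_i,g)$ have $e_\ell>h$, and likewise for $j$. For small $g$, this is less than half of the counts guaranteed by Lemma C.4(b). The factors of every $b(w)$ thus have at least $cng^d$ and $cNg^d$ members. This gives $\sigma_{b(w)}\le Ch^p$.

These blocks are admitted, by (A.4), because $3L_1h+L_1Kh+g^p\le g$. Lemmas A.1 and A.2 give $|\hat A_{ij}-P_{ij}|\le Cg^p$. ∎

## Appendix B. Proofs for Lower Bounds

**Lemma B.1 (Selection can disguise a network).** *There is an absolute constant $c_0>0$ with the following property. Let $P^0,P^1$ be symmetric matrices with entries in $[1/4,3/4]$, put $\Delta=P^1-P^0$, and let $V\subset[N]$. Suppose every $v\in V$ satisfies*
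$$\min\Big\{\sum_{\ell\ne v}|\Delta_{v\ell}|,\ \Big(\log N\sum_{\ell\ne v}\Delta_{v\ell}^2\Big)^{1/2}\Big\}\le c_0.\tag{B.1}$$
*In a reference experiment, links are independent with probabilities $P^0$, and $T$ includes each member of $V$ independently with probability $1/10$. If links are instead independent with probabilities $P^1$, there is a randomized rule for choosing $T$ from $A$ such that the law of $(T,A_{T\cdot})$ is within $N^{-2}$ of the reference law in total variation.*

**Proof.** Let $\beta_{v\ell}=|\operatorname{logit}P^1_{v\ell}-\operatorname{logit}P^0_{v\ell}|\le6|\Delta_{v\ell}|$.

*Step 1: the rule.* Examine the members of $V$ in order. When $v$ is reached, let $\mathcal H$ consist of the earlier decisions and the rows of those accepted. Let $Y_v$ collect the links between $v$ and everyone not accepted so far. Define
$$\rho_v(y)=\frac{\text{probability of }y\text{ under the product law }P^0}{\mathbb P(Y_v=y\mid\mathcal H)}.$$
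Accept $v$ with probability $\frac1{10}\min\{\rho_v(Y_v),2\}$.

Given $\mathcal H$, the links between individuals not accepted have a density with respect to the product law $P^1$. By Bayes' rule it is proportional to
$$\prod_{u\text{ rejected}}\Big(1-\tfrac1{10}\min\{\rho_u(Y_u),2\}\Big).\tag{B.2}$$
Indeed, each function $\rho_u$ is determined by $\mathcal H$, and so are the factors belonging to accepted individuals. The density is positive, so $\rho_v$ is well defined.

*Step 2: stability.* We show by induction that flipping link $\{v,\ell\}$ changes $\log\rho_v$ by at most $2\beta_{v\ell}$. Assume this for everyone examined before $v$.

The function $x\mapsto\log(1-\frac1{10}\min\{e^x,2\})$ is $\frac14$-Lipschitz. A link $\{u,\ell\}$ enters at most two factors of (B.2). Flipping it therefore changes the logarithm of (B.2) by at most $2\cdot\frac14\cdot2\beta_{u\ell}=\beta_{u\ell}$. Its log-odds given $\mathcal H$ and all other links are thus within $2\beta_{u\ell}$ of $\operatorname{logit}P^0_{u\ell}$.

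This confines its conditional probability to a fixed interval, so the bound survives averaging over some of the conditioning links. Conditioning only on $\mathcal H$ and the other coordinates of $Y_v$ proves the claim for $v$.

*Step 3: the cap is rarely active.* Let $\mathbb P_0$ be the product law $P^0$ for $Y_v$. Then $\mathbb E_0[1/\rho_v]=1$, so $\rho_v\le1$ somewhere. If the first quantity in (B.1) is at most $c_0$, Step 2 gives $\rho_v\le e^{12c_0}\le2$ everywhere.

Otherwise $s^2:=\sum_\ell(2\beta_{v\ell})^2\le144c_0^2/\log N$. The bounded-differences inequality gives
$$\mathbb E_0\exp\{x(\log\rho_v-\mathbb E_0\log\rho_v)\}\le e^{x^2s^2/8}\qquad\text{for all real }x.$$
Taking $x=-1$ yields $\mathbb E_0\log\rho_v\le s^2/8$. For small $c_0$, it follows that
$$\mathbb P_0(\rho_v>2)\le\exp\{-2(\log2-s^2/8)^2/s^2\}\le N^{-3}.$$

*Step 4: comparison.* We have $\mathbb P(\text{accept }v,\ Y_v=y\mid\mathcal H)\le\frac1{10}\mathbb P_0(y)$, with equality when $\rho_v(y)\le2$. Each transition of the history is therefore within $N^{-3}$ of the reference transition in total variation. Sum over $v\in V$. ∎

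**Proof of Theorem 4.** Let $\mu$ be uniform on $[0,1]^d$, with the last coordinate latent. Let $f_0(z,y)=\frac13+\frac{z\cdot y}{4d}$.

For an integer $1/h$, partition $[0,1]^d$ into cubes of side $h$, indexed by $l$. Call the concentric cube of side $h/2$ the *core*. Let $\phi_l$ be a rescaled copy of a fixed smooth bump with values in $[0,1]$, supported inside cube $l$ and equal to one on its core. For a binary vector $\omega$, put
$$f_\omega(z,y)=f_0(z,y)+\eta h^p\sum_l\omega_l\phi_l(z)\phi_l(y).$$
The derivatives of the perturbation up to order $p$ are $O(\eta)$. Also $\|f_0(z,\cdot)-f_0(z',\cdot)\|_{L^2(\mu)}\ge\|z-z'\|/(4d\sqrt{12})$. For a small constant $\eta$, all these graphons therefore take values in $[1/4,3/4]$ and satisfy Assumptions 1 and 2 uniformly. They form the class.

For an even integer $1/t$, cut $[0,1]$ into intervals of length $t$ and pair adjacent ones. Let $\tau_t$ shift the last coordinate of a type by $\pm t$ into the paired interval. It is an involution that preserves $\mu$ and the covariates.

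We treat the terms one at a time, with $k\le2^{-d-6}N$. For each we couple two experiments so that, with probability at least $3/4-o(1)$:

- their data coincide;
- after any $2k$ individuals are deleted, some missing pair has $|P^0_{ij}-P^1_{ij}|\ge r$.

On this event the two losses $\mathcal L_k$ sum to at least $r$. In one of the experiments, $\mathcal L_k\ge r/2$ then has probability at least $1/3$. We call $r$ the *separation*. Steps 1–3 use simple random sampling.

*Step 1: the term $n^{-1/2}$.* Use $f_0$, and let $J$ be the first $\lfloor N/4\rfloor$ nonrespondents. Condition on $S$ and the respondents' types. For $j\in J$, the laws of $A_{Sj}$ under types $\zeta_j$ and $\tau_t\zeta_j$ have Kullback–Leibler divergence at most $Cnt^2$. If $t$ is a small multiple of $n^{-1/2}$, their total variation distance is at most $1/2$.

Independently for $j\in J$, replace $\zeta_j$ by $\tau_t\zeta_j$ with probability equal to the likelihood ratio of $A_{Sj}$, capped at one. This Metropolis step preserves the joint law of types and data, and so defines the second experiment.

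Each replacement occurs with probability at least $1/2$. With probability $1-o(1)$, at least $N/10$ types move, and at least $N/4$ nonrespondents outside $J$ have last coordinate above $1/2$. The separation is $t/(8d)$.

*Step 2: the term $n^{-p/d}$.* We may assume $N\ge Cn$ for a large constant $C$. Otherwise this term is dominated by those of Steps 3 and 4. Take $1/h=\lceil(10n)^{1/d}\rceil$ and draw $\omega$ uniformly. In the second experiment, flip $\omega_l$ on every cube without a respondent. This preserves the joint law of $\omega$, the types and the data.

At least nine tenths of the cubes have no respondent. With probability $1-o(1)$, their cores contain at least $2^{-d-1}N>2k+h^{-d}$ nonrespondents. After any $2k$ deletions, two of them share a core, so the separation is $\eta h^p$. Averaging over $\omega$ yields a fixed graphon with the required bound.

*Step 3: the term $(nN)^{-p/(2p+2d)}$, for $k=0$.* Compare $f_0$ with a graphon having one bump. The Kullback–Leibler divergence between the joint laws of types and data is at most $CnNh^{2p+2d}$. Let $h$ be a small multiple of $(nN)^{-1/(2p+2d)}$. By Pinsker's inequality, types and data can be coupled to agree with probability $3/4$. Since $Nh^d\to\infty$, the core contains two nonrespondents with probability $1-o(1)$. The separation is $\eta h^p$. This proves (a).

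In the last two steps, we turn Lemma B.1 into a design as follows. Condition on the types and on $V$, where $|V|\ge0.9N$. Then $|T|\ge n$ with probability $1-o(1)$. Let $S$ be a uniform $n$-subset of $T$, or of $V$ if $T$ is too small. The law of $(S,A_{S\cdot})$ is within $o(1)$ of simple random sampling from $V$ under $P^0$. By maximal coupling, alter $S$ on an event of probability $o(1)$ so that it is exactly uniform over the $n$-subsets of $V$. List it in random order. None of this changes the law of $A$.

*Step 4: the term $(N\log N)^{-p/(2p+d)}$.* Use common types and $V=[N]$. Compare $f_0$ with the graphon that has every bump. Let $h$ be a small multiple of $(N\log N)^{-1/(2p+d)}$.

With probability $1-o(1)$, each cube contains at most $2Nh^d$ individuals. Then $\sum_\ell\Delta_{v\ell}^2\le2\eta^2Nh^{2p+d}$, and (B.1) holds. For the remaining type configurations, sample at random. Assumption 3 holds with $\gamma=1$. As in Step 2, the cores contain more than $2k+h^{-d}$ nonrespondents with probability $1-o(1)$. The separation is $\eta h^p$.

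*Step 5: the term in $k$.* Use $f_0$ in both experiments. Draw a uniform set $J$ of size $k'=2k+1$, and let $V=[N]\setminus J$. In the second experiment, apply $\tau_t$ to the types in $J$. In each experiment the types are i.i.d. and independent of $J$. The sample is therefore uniform given the types, and Assumption 3 holds with $\gamma=1$.

For $v\in V$, we have $|\Delta_{v\ell}|\le t\,\mathbf 1\{\ell\in J\}$. So (B.1) holds when $t$ is a small multiple of $(k'\min\{k',\log N\})^{-1/2}$. After $2k$ deletions, some member of $J$ remains. With probability $1-o(1)$, so does a nonrespondent in $V$ with last coordinate above $1/2$. The separation is $t/(8d)$.

Steps 1, 2, 4 and 5 prove (b). ∎

## Appendix C. Technical Proofs and Verification of the Examples

**Lemma C.1.** *Reveal distinct links $\{i_\tau,j_\tau\}$ one at a time. Let $\mathcal F_\tau$ be generated by $\zeta$, $U$ and the first $\tau$ revealed values, and suppose the $\tau$th dyad is $\mathcal F_{\tau-1}$-measurable. Then $E_{i_\tau j_\tau}=D_\tau+M_\tau$, where*
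$$D_\tau=\mathbb E[\pi_{i_\tau j_\tau}-P_{i_\tau j_\tau}\mid\mathcal F_{\tau-1}]$$
*and, for predictable $c_\tau$ and constants $x,v>0$,*
$$\mathbb P\Big(\Big|\sum_\tau c_\tau M_\tau\Big|\ge x,\ \sum_\tau c_\tau^2\le v\Big)\le2e^{-2x^2/v}.\tag{C.1}$$
*Under Assumption 1(4), also $\max_\tau|D_\tau|\le C\delta$ with high probability.*

**Proof.** Let $G\in\mathcal F_{\tau-1}$. The event that $G$ occurs and the $\tau$th dyad is $\{i,j\}$ is determined without $A_{ij}$. On it, $A_{ij}$ and $\pi_{ij}$ have the same integral. So $M_\tau$ is a martingale difference, with conditional range of length one. Hoeffding's lemma makes $\exp(y\sum c_\tau M_\tau-y^2\sum c_\tau^2/8)$ a supermartingale. Taking $y=\pm4x/v$ gives (C.1).

With $q=\log N$, Jensen's inequality gives
$$\|D_\tau\|_{L^q}\le\Big\|\max_{i<j}|\pi_{ij}-P_{ij}|\Big\|_{L^q}\le N^{2/q}L\delta=e^2L\delta.$$
By Markov's inequality, $\mathbb P(|D_\tau|>e^7L\delta)\le N^{-5}$. Sum over at most $N^2$ steps. ∎

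**Lemma C.2.** *Let Assumption 1 hold, and put $H(a)=a\log(eN/a)$. With high probability, all nonempty $I,J\subset[N]$ satisfy*
$$\|E_{IJ}\|_{\rm op}\le C\Big(\sqrt{H(|I|)+H(|J|)}+\delta\sqrt{|I||J|}\Big).$$

**Proof.** Apply Lemma C.1 to all links in a fixed order. The diagonal of $E$ contributes at most one, and the terms $D_\tau$ contribute at most $C\delta\sqrt{|I||J|}$. Let $M$ be the symmetric matrix of the $M_\tau$. For fixed unit vectors $\mathbf u,\mathbf v$, (C.1) gives $\mathbb P(|\mathbf u'M\mathbf v|\ge x)\le2e^{-x^2}$.

If $|I|=a$ and $|J|=b$, then $\|M_{IJ}\|_{\rm op}$ is at most twice a maximum over $9^{a+b}$ pairs of vectors from $1/4$-nets. Counting the choices of $I$ and $J$ gives at most $e^{4(H(a)+H(b))}$ pairs. Take $x^2=7(H(a)+H(b))$. Since $H\ge\log N$ on $[1,N]$, the failure probability is at most $2N^{-6}$. Sum over $a,b$. ∎

**Lemma C.3.** *Under Assumption 1(2), there is $\kappa>0$ such that the following hold for $z,z'\in\mathcal Z$ and $0<r\le1$.*

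*(a) For each unit vector $\mathbf u$, there are $y,y'\in\mathcal Z\cap B(z,r)$ with $y-y'=t\mathbf u$ and $t\ge\kappa r$.*

*(b) Let $\psi$ be a polynomial of degree less than $p$ on $\mathbb R^{2d}$. The supremum of $|\psi|$ on $\mathcal Z^2\cap(B(z,r)\times B(z',r))$ is at least $\kappa$ times its largest absolute coefficient in the variable $(w-(z,z'))/r$.*

**Proof.** Every small cube of side $s$ has $\mu$-measure at most $\bar cd^{d/2}s^d$. So $\mu$ is bounded by a multiple of Lebesgue measure, and $\mathcal Z\cap B(z,r)$ has volume at least $cr^d$. By Fubini's theorem, some line in direction $\mathbf u$ meets this set in length at least $\kappa r$. This proves (a).

For (b), rescale to $r=1$. The set then has volume at least $c^2$ inside a fixed bounded region. If no $\kappa$ worked, there would be polynomials with largest absolute coefficient one whose suprema over such sets tend to zero. A subsequential limit would be a nonzero polynomial vanishing on a set of volume at least $c^2$. This is impossible. ∎

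**Lemma C.4.** *Let Assumption 1 hold, let $h\le1$ be nonrandom, and let $C_4$ be a large constant. Each statement below holds with high probability.*

*(a) If $Nh^d\ge C_4\log N$, every ball $B(z,h)$ with $z\in\mathcal Z$ contains between $cNh^d$ and $CNh^d$ types.*

*(b) If Assumption 3 holds and $nh^d\ge C_4\log N$, every such ball contains at least $cnh^d$ types from each of $S_m$ and $S_{m'}\setminus S_m$. It also contains at least $cNh^d$ types from $[N]\setminus S_{m'}$.*

*(c) Under Assumptions 2 and 3, $S_m$ and $S$ are $\lambda$-informative for a constant $\lambda>0$.*

**Proof.** A maximal $h/2$-separated subset of $\mathcal Z$ has at most $Ch^{-d}\le N$ points. Each ball $B(z,h)$ lies between $B(y,h/2)$ and $B(y,2h)$ for one of these points $y$. Chernoff's inequality and a union bound give (a).

For (b), condition on the types and fix one ball $B(y,h/2)$. Let $Z_t$ count its members outside $S_t$, so $Z_0\ge cNh^d$. For $t<m'$, the next respondent lies in the ball with conditional probability between $\gamma Z_t/N$ and $4Z_t/(\gamma N)$.

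Divide the first $m'$ interviews into at most $C/\gamma$ periods of length at most $\gamma N/16$. In a period starting at $t$, the number drawn from the ball is dominated by a binomial variable with mean at most $Z_t/4$. It exceeds $Z_t/2$ with probability at most $e^{-Z_t/12}$. Hence $Z_{m'}\ge cNh^d$, except with probability $Ce^{-cNh^d}$.

As long as $Z_t\ge cNh^d$, each interview hits the ball with conditional probability at least $ch^d$. Comparison with binomial variables gives at least $cnh^d$ hits in each of $(0,m]$ and $(m,m']$, except with probability $Ce^{-cnh^d}$. A union bound proves (b).

For (c), it suffices to consider $z\ne z'$ with $\|x-x'\|<\lambda_0\|z-z'\|/2$. The function $(f(z,\cdot)-f(z',\cdot))/\|z-z'\|$ is $C$-Lipschitz and has $L^2(\mu)$ norm at least $\lambda_0/2$. Its absolute value is therefore at least $\lambda_0/4$ on a ball of constant radius centered in $\mathcal Z$. By (b), that ball contains at least $cn$ types from $S_m\subset S$. ∎

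**Verification of Example 2.** Since $F'\le1/4$, the right side of (2.1) is a contraction with modulus $|\vartheta|/2$ on continuous symmetric $[0,1]$-valued functions. So $f$ exists and is unique.

For $z\in\mathbb R^d$, consider the equation
$$\psi=F\Big(u(z,\cdot)+\vartheta\int f(\cdot,y)\psi(y)\,d\mu(y)\Big),\qquad\psi\in C(\mathcal Z).$$
Its right side is $C^p$ in $(z,\psi)$ and is a contraction in $\psi$. By the implicit function theorem, its solution $f_z$ is $C^p$ in $z$. Moreover $f_z=f(z,\cdot)$ for $z\in\mathcal Z$. Thus $F(u(z,z')+\vartheta\int f_zf_{z'}\,d\mu)$ is a $C^p$ extension of $f$.

The function $f$ is bounded away from zero and one. Applying $F^{-1}$ to (2.1) gives
$$\|u(z,\cdot)-u(z',\cdot)\|_{L^2(\mu)}\le C\|f_z-f_{z'}\|_{L^2(\mu)},$$
so Assumption 2 passes from $u$ to $f$.

It remains to check Assumption 1(4). Chatterjee and Dey (2010) prove concentration of this kind for homogeneous triangle models; we give a direct argument. Here
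$$\pi_{ij}=F\Big(u(\zeta_i,\zeta_j)+\frac\vartheta N\sum_{\ell\ne i,j}A_{i\ell}A_{j\ell}\Big).$$
Let $q=\log N$ and $\eta=\max_{i<j}\|\pi_{ij}-P_{ij}\|_{L^q}$. Fix $i,j$. Reveal $A_{i\ell}$ and then $A_{j\ell}$ for each $\ell\ne i,j$, and write
$$A_{i\ell}A_{j\ell}-P_{i\ell}P_{j\ell}=P_{j\ell}E_{i\ell}+A_{i\ell}E_{j\ell}.$$
The coefficients are predictable and lie in $[0,1]$. The order is fixed, so each $D_\tau$ in Lemma C.1 has $L^q$ norm at most $\eta$. By (C.1), and Hoeffding's inequality for the types,
$$\Big\|\frac1N\sum_{\ell\ne i,j}A_{i\ell}A_{j\ell}-\int f(\zeta_i,y)f(\zeta_j,y)\,d\mu(y)\Big\|_{L^q}\le2\eta+C\sqrt{q/N}.$$
Hence $\eta\le\frac{|\vartheta|}2\eta+C\sqrt{q/N}$. Since $|\vartheta|<2$, we get $\eta\le C\delta$. ∎

**Verification of Examples 3 and 4.** In Example 3, suppose $\pi_{ij}\ge\underline\pi>0$. Condition on the types and on everything used to choose $s_1,\dots,s_t$. None of the $N-t$ links from $s_t$ to $[N]\setminus S_t$ has been examined. They therefore stochastically dominate independent Bernoulli variables with mean $\underline\pi$.

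A given $\ell\notin S_t$ is chosen next with probability at least $\underline\pi/(N-t)$. With $B\sim\mathrm{Bin}(N-t-1,\underline\pi)$, this probability is at most
$$\mathbb E\frac1{1+B}+\frac1{N-t}\le\frac2{\underline\pi(N-t)}.$$
Averaging gives Assumption 3 with $\gamma=\underline\pi/2$.

In Example 4, both bounds of Assumption 3 hold conditionally on $(\zeta,A,s_1,\dots,s_t)$. They are preserved by averaging over $A$. ∎
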